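\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\MISE}{MISE}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\begin{document}

\title{Optimal kernels under sign change constraints: distribution function estimation and exact MISE optimality of Gaussian-based kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A symmetric kernel of order $2r$ changes sign at least $2r-2$ times, and its $j^{th}$ derivative at least $2r-2+j$ times. For every $r$ and $j$, the asymptotically optimal kernel for distribution function estimation is found among the symmetric kernels which attain this bound. It is a Legendre kernel if $j\leq2r$, a smoother polynomial kernel if $j>2r$, and the Gaussian-based kernel if the bound is imposed for all $j$.

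For $j>2r$ the optimality is exact. If the distribution function has a finite mean and $2r$ square integrable derivatives, then at every sufficiently large sample size the same kernel, with a suitable bandwidth, is the unique minimiser of the exact mean integrated squared error (MISE) over its class. For Gaussian-based kernels this is also true for the density and each of its derivatives, under the corresponding smoothness assumptions. The main tool is a higher order version of the scale mixture theorems of Khinchine and Schoenberg.

\medskip
\noindent{\bf Key Words and Phrases:} bell-shaped function, exact MISE, Gaussian-based kernel, higher order kernel, scale mixture, sign changes.

\medskip
\noindent{\bf MSC 2020 subject classifications}: 62G05, 62G07
\end{abstract}

\section{Introduction}
Suppose that a distribution function (cdf) $F$ with density $f$ is to be estimated from independent observations $X_1,\ldots,X_n$ by
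\begin{equation}\label{eq:est}
\widehat F(x;h)=\frac1n\sum_{i=1}^nK\left((x-X_i)/h\right),\qquad K(x)=\int_{-\infty}^xk(z)\dd z .
\end{equation}
Differentiating $\nu$ times gives the usual estimator of $F^{(\nu)}$. Throughout, a kernel of order $2r$ is an even function $k$ with $\int(1+x^{2r})|k|<\infty$ whose moments $\mu_i(k)=\int x^ik$ satisfy $\mu_0=1$ and $\mu_1=\cdots=\mu_{2r-1}=0$. For smooth $F$, the asymptotic advantage of \eqref{eq:est} over the empirical distribution function (EDF), measured by the mean integrated squared error (MISE) at the best bandwidth, increases with
\begin{equation}\label{eq:alpha}
\alpha(k)=\psi(k)/m(k)^{1/(2r)},\qquad\text{where}\quad\psi(k)=\int K(1-K),\quad m(k)=|\mu_{2r}(k)| .
\end{equation}

Among nonnegative second order kernels, $\alpha$ is largest for the uniform density (Jones, 1990). For higher orders, Falk (1983) and Mammitzsch (1984) studied $\psi$ alone on a fixed support, where its supremum is not attained. Oryshchenko (2016) computed the exact MISE of \eqref{eq:est} for normal mixtures and the Gaussian-based kernels of Wand and Schucany (1990), and found that these kernels perform very well. That paper leaves two questions open: which kernels of arbitrary order, smooth ones in particular, are optimal for cdf estimation, and whether the Gaussian-based kernels are optimal in any sense. It suggests restricting the number of sign changes, and it shows by example that asymptotic optimality may be lost in finite samples.

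Restrictions on sign changes come from density estimation. Without them $\mu_{2r}$ can be made arbitrarily small and no kernel is optimal. Gasser, M\"uller and Mammitzsch (1985) allowed only the sign changes that the moment conditions force, and Granovsky and M\"uller (1989, 1991) solved the resulting problems for $\nu\geq1$; see also Berlinet (1993) and Yamasaki and Tanaka (2023). In this theory each $\nu$ has its own optimal polynomial kernel, and optimality refers to the leading term of an asymptotic expansion. The Gaussian-based kernels solve none of these problems, and appear only in the limit $\nu\to\infty$. The exact MISE, on the other hand, can be minimised over all kernels, but the shape of the solution then depends on $F$ and $n$ (Watson and Leadbetter, 1963; Abdous, 1993).

The present paper answers both questions for symmetric kernels. The estimand is held fixed, and the restriction on sign changes is imposed on higher and higher derivatives of $k$. Each of the resulting classes has an optimal kernel for cdf estimation, unique up to scale. When every derivative is restricted, this is the Gaussian-based kernel, which is then optimal for all $\nu$ at once. Moreover, for each sufficiently smooth $F$ with a finite mean and all large $n$, it minimises the \emph{exact} MISE over its class. Full knowledge of $F$ would then change the bandwidth but not the kernel.

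These results follow from a representation theorem. A kernel whose derivatives all have the fewest possible sign changes is a scale mixture, with positive weights, of the Gaussian-based kernel of the same order. There is a similar representation by polynomial kernels when finitely many derivatives are restricted. For $r=1$, representations of this type go back to Khinchine (1938), Schoenberg (1938) and Williamson (1956). The smallest class then consists of bell-shaped densities, which were characterised by Kwa\'snicki and Simon (2022).

Section \ref{sec:main} defines the classes and gives the representation theorem and its consequences for exact and asymptotic MISE. Section \ref{sec:leg} treats the largest class, in which only $k$ itself is restricted, and compares its optimal kernel with the Gaussian-based one. Section \ref{sec:concl} discusses the limits of the results. Proofs are in the Appendices.

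\section{Main results}\label{sec:main}
Write $\phi$ for the standard normal density. For a function $g$, let $g_h(x)=g(x/h)/h$, $\varphi_g(t)=\int e^{itx}g(x)\dd x$ and $R(g)=\int g^2$, and let $Z(g)$ be its number of sign changes. Integrals without limits are over the real line. The integers $r\geq1$ and $\nu\geq0$ are fixed, and the assumption on $F$ is
\begin{equation}\label{eq:A}
\int|x|\dd F(x)<\infty\qquad\text{and}\qquad R(F^{(2r+\nu)})<\infty,
\end{equation}
with derivatives understood in the weak sense. Finite normal mixtures satisfy \eqref{eq:A} for all $r$ and $\nu$.

\subsection{Kernels with the fewest sign changes}\label{sec:classes}
A kernel of order $2r$ changes sign at least $r-1$ times on $(0,\infty)$. If it had fewer sign changes $y_i$, the function $x^2\prod_i(y_i^2-x^2)k(x)$ would have one sign and integrate to zero. By Rolle's theorem, $Z(k^{(j)})\geq2r-2+j$ if $k$ is smooth and its derivatives vanish at infinity. To include other kernels, sign changes are counted after Gaussian smoothing, as in Kwa\'snicki (2020):
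\[
\K_{r,j}=\left\{k\text{ of order }2r:\ Z\left((k*\phi_\varepsilon)^{(j)}\right)\leq2r-2+j\ \text{ for all }\varepsilon>0\right\},\qquad\K_{r,\infty}=\bigcap_j\K_{r,j}.
\]
Convolution with $\phi_\varepsilon$ does not increase $Z$ (Karlin, 1968), so for smooth kernels as above the condition is simply $Z(k^{(j)})=2r-2+j$. The classes are invariant under rescaling, and $\K_{r,0}\supset\K_{r,1}\supset\cdots$ by Rolle's theorem.

A kernel of order $2r$ is in $\K_{r,0}$ exactly when $\prod_{i=1}^{r-1}(y_i^2-x^2)k(x)\geq0$ for some $y_i>0$. Multiplying by $x^2$ and integrating shows that $m(k)=(-1)^{r-1}\mu_{2r}(k)>0$. These are the kernels produced by local polynomial fitting with a symmetric nonnegative weight (M\"uller, 1987; Sidorenko and Riedel, 1993). The class $\K_{r,1}$ also excludes unnecessary extrema, $\K_{r,2}$ excludes unnecessary inflection points, and so on.

The class $\K_{1,\infty}$ consists of the symmetric weakly bell-shaped densities with finite variance, such as the normal, logistic and Laplace densities and Student's $t_3$. For examples of higher order, let $w$ be a smooth symmetric P\'olya frequency density, e.g., normal, logistic or hyperbolic secant. Let $P$ be the even polynomial of degree $2r-2$ for which $k=P(\mathrm d/\mathrm dx)w$ has order $2r$. Then $(k*\phi_\varepsilon)^{(j)}$ is the convolution of $w$ with the product of $\phi_\varepsilon$ and a polynomial of degree $2r-2+j$. Convolution with $w$ does not increase $Z$, so $k\in\K_{r,\infty}$.

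\subsection{Polynomial and Gaussian-based kernels}
For $s=0,1,2,\ldots$, let $M_{r,s}$ be the unique kernel of order $2r$ which vanishes outside $[-1,1]$ and equals $(1-x^2)^s$ times an even polynomial of degree at most $2r-2$ inside (M\"uller, 1984; explicit formulae are in Hansen, 2005). For $r=1$ and $s=0,1,2,3$ these are the uniform, Epanechnikov, biweight and triweight kernels. The family is completed by the Gaussian-based kernel,
\[
M_{r,\infty}=g_{2r}=\sum_{i=0}^{r-1}\frac{(-1)^i}{2^ii!}\phi^{(2i)} .
\]
When $r$ and $s$ are fixed, $M$ stands for $M_{r,s}$. Let $\M_{r,s}$ be the set of scale mixtures $k=\E[M_\sigma]$, where $\sigma>0$ is a random variable with $\E[\sigma^{2r}]<\infty$. Such a mixture has order $2r$, and $m(k)=m(M)\E[\sigma^{2r}]$.

\begin{theorem}\label{thm:rep}
For $r\geq1$ and $0\leq s\leq\infty$,
\[
M_{r,s}\in\K_{r,2r+2s}\subset\K_{r,2r+2s-1}\subset\M_{r,s}.
\]
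In particular, every kernel in $\K_{r,\infty}$ is a scale mixture of $g_{2r}$.
\end{theorem}

The case $r=1$, $s=0$ is Khinchine's theorem for symmetric unimodal densities. The proof in Appendix \ref{app:A} writes a smoothed version of $k$ as a signed mixture whose weights change sign $r-1$ times, and then converts these weights into positive ones with the Hermite--Genocchi formula. The same formula shows that $\M_{r,\infty}$ contains every kernel of order $2r$ which is a linear combination of $r$ centred normal densities. The results below therefore also cover the generalised jackknife (Schucany and Sommers, 1977) of the Gaussian kernel.

\subsection{Exact MISE}
Let $a=|\varphi_f|^2$, and let $\MISE_\nu(k_h)$ be the MISE of $\widehat F^{(\nu)}(\cdot;h)$ as an estimator of $F^{(\nu)}$. By Plancherel's theorem,
\begin{equation}\label{eq:mise}
\MISE_\nu(k_h)=\frac1{2\pi}\int t^{2\nu-2}\left\{a(t)[1-\varphi_k(ht)]^2+\frac{1-a(t)}n\varphi_k(ht)^2\right\}\dd t;
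\end{equation}
for $\nu=0$ see Abdous (1993) and Chac\'on, Monfort and Tenreiro (2014, Theorem 1). The MISE of the EDF is $V_F/n$, where $V_F=\int F(1-F)=(2\pi)^{-1}\int t^{-2}[1-a(t)]\dd t$.

\begin{theorem}\label{thm:exact}
Let $0\leq\nu<s\leq\infty$, let $M=M_{r,s}$, and let $F$ satisfy \eqref{eq:A}. There are an integer $n_0=n_0(F,r,s,\nu)$ and bandwidths $h_n$ such that, for every $n\geq n_0$,
\[
\MISE_\nu(k_h)\geq\MISE_\nu(M_{h_n})\qquad\text{for all }k\in\M_{r,s}\text{ and }h>0,
\]
with equality only if $k_h=M_{h_n}$. In particular, this holds for all $k\in\K_{r,2r+2s-1}$. If $F$ is normal, $r=1$, $s=\infty$ and $\nu=0$, one can take $n_0=1$.
\end{theorem}

There is no remainder term in this inequality, and the competing kernel may depend on $F$ and $n$. With $s=\infty$ it says that $g_{2r}$ is eventually the exact optimum in $\K_{r,\infty}$ for the cdf, for the density, and for any given derivative. With $r=s=1$ it says that the Epanechnikov kernel is eventually the exact optimum for the cdf among the symmetric densities with finite variance whose third derivative changes sign three times.

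\subsection{Asymptotic MISE}
Put
\[
Q_\nu(k)=\frac1{2\pi}\int t^{2\nu-2}\left[\varphi_k(t)^2-\I\{\nu=0\}\right]\dd t,
\]
so that $Q_0(k)=-\psi(k)$ and $Q_\nu(k)=R(k^{(\nu-1)})$ for $\nu\geq1$. For a fixed kernel and $h\to0$, the leading terms of \eqref{eq:mise} are
\begin{equation}\label{eq:amise}
\I\{\nu=0\}\frac{V_F}n+\frac{Q_\nu(k)}{nh^{2\nu-1}}+\frac{m(k)^2}{(2r)!^2}R(F^{(2r+\nu)})h^{4r}.
\end{equation}
Since the scale of $k$ can be absorbed into $h$, a kernel is asymptotically optimal if it minimises $Q_\nu(k)$ for a given value of $m(k)$. For $\nu=0$ this amounts to maximising \eqref{eq:alpha}.

\begin{theorem}\label{thm:asy}
Let $0\leq\nu\leq s\leq\infty$ and $M=M_{r,s}$, and let $k\in\M_{r,s}$ be scaled so that $m(k)=m(M)$. Then
\begin{equation}\label{eq:Qineq}
Q_\nu(k)\geq Q_\nu(M)+\frac1{2\pi}\int t^{2\nu-2}[\varphi_k(t)-\varphi_M(t)]^2\dd t .
\end{equation}
Hence $M_{r,s}$ is, up to scale, the only asymptotically optimal kernel in $\K_{r,2r+2s-1}$ and in $\K_{r,2r+2s}$, for every $\nu\leq s$. If $s=\infty$, then in addition
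\begin{equation}\label{eq:pointwise}
0<\varphi_{g_{2r}}(t)\leq\varphi_k(t)\leq1\qquad\text{for all }t .
\end{equation}
\end{theorem}

By \eqref{eq:pointwise}, among the kernels in $\K_{r,\infty}$ with the same bias constant $m(k)$, the Gaussian-based kernel gives the smallest variance term in \eqref{eq:mise} for every $F$, $n$, $h$ and $\nu$.

Some special cases follow from earlier work. The kernel $M_{r,s}$ is the solution of Granovsky and M\"uller (1991) when $\nu=s\geq1$; the new cases are $\nu<s$. For $k\in\K_{1,\infty}$, inequality \eqref{eq:pointwise} follows from the infinite divisibility of bell-shaped densities (Kwa\'snicki and Simon, 2022, Corollary 1.4). For combinations of $r$ normal densities it reduces to the inequality of Okamoto (1960) for weighted sums of $\chi^2$ variables.

\section{Legendre kernels}\label{sec:leg}
Theorem \ref{thm:rep} does not apply to $\K_{r,j}$ with $j<2r-1$, and in particular not to the class $\K_{r,0}$ of all local polynomial kernels. The optimum there is $M_{r,0}$, the minimum variance kernel of Gasser et al. (1985). On $[-1,1]$ it is proportional to the Legendre polynomial of degree $2r-1$ divided by $x$.

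\begin{theorem}\label{thm:leg}
If $k\in\K_{r,0}$, then $\alpha(k)\leq\alpha(M_{r,0})$, with equality only for rescalings of $M_{r,0}$. With $u_r=4^{-r}\binom{2r}r$,
\begin{equation}\label{eq:const}
\psi(M_{r,0})=\frac{2r}{4r-1}u_{r-1}u_r,\qquad m(M_{r,0})=\frac{(2r-1)!!^2}{(4r-1)!!}.
\end{equation}
\end{theorem}

This extends the theorem of Jones (1990) to every order, and is the cdf counterpart of the results of Granovsky and M\"uller. For example, the best fourth order kernel in $\K_{2,0}$ is $\frac38(3-5x^2)$ on $[-1,1]$, with $\psi=3/28$.

Smoothness and end point conditions do not lead to a different optimum. Local polynomial kernels built from smooth weights which increase to the indicator of $(-1,1)$ belong to $\K_{r,0}$ and vanish to all orders at $\pm1$. Their values of $\alpha$ approach $\alpha(M_{r,0})$ without attaining it. Smooth optimal kernels arise instead from restricting the sign changes of derivatives.

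Together, Theorems \ref{thm:asy} and \ref{thm:leg} show that the optimal kernel for cdf estimation in $\K_{r,j}$ is
\[
M_{r,s(j)},\qquad s(j)=\max\{0,\lceil j/2\rceil-r\},\qquad 0\leq j\leq\infty .
\]
These theorems compare fixed kernels. The next one shows that, in every class, nothing is gained to leading order by letting the kernel depend on $F$ and $n$.

\begin{theorem}\label{thm:unif}
Let $0\leq j\leq\infty$, and let $F$ satisfy \eqref{eq:A} with $\nu=0$. As $n\to\infty$,
\[
\frac{V_F}n-\inf_{k\in\K_{r,j},\,h>0}\MISE_0(k_h)\sim\left(1-\frac1{4r}\right)\left[\frac{(2r)!^2\,\alpha(M_{r,s(j)})^{4r}}{4rR(F^{(2r)})}\right]^{1/(4r-1)}n^{-4r/(4r-1)}.
\]
\end{theorem}

The Gaussian-based kernel therefore achieves, asymptotically, the fraction
\[
[\alpha(g_{2r})/\alpha(M_{r,0})]^{4r/(4r-1)}
\]
of the largest reduction in MISE available in $\K_{r,0}$. Here $m(g_{2r})=(2r-1)!!$. By Oryshchenko (2016, Theorem 2), $\sqrt\pi\,\psi(g_{2r})$ equals $1$, $7/16$ and $321/1024$ for $r=1,2,3$, and $\psi(g_{2r})\sim1/(\pi\sqrt{2r})$. The fraction is thus $0.970$, $0.940$ and $0.924$ for orders two, four and six, and it tends to $\sqrt e/2\approx0.824$ as $r\to\infty$.

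\section{Concluding remarks}\label{sec:concl}
The Legendre, smooth polynomial and Gaussian-based kernels are the solutions of one family of problems, indexed by the number of derivatives in which unnecessary oscillation is forbidden. The Gaussian-based kernels, usually chosen for analytical convenience, are the optimal ones when it is forbidden in all derivatives.

The results concern symmetric kernels of a fixed order. They do not compare different orders, and the optimal bandwidth still has to be estimated. Except for the second order Gaussian kernel and a normal cdf, the threshold $n_0$ in Theorem \ref{thm:exact} has not been quantified. For given $F$ and $n$, however, it is enough to check the one-dimensional inequality \eqref{eq:key} below. Exact optimality is not claimed when $\nu=s$, which includes the uniform kernel for cdf estimation.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
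Abdous, B. (1993). Note on the minimum mean integrated squared error of kernel estimates of a distribution function and its derivatives. \emph{Comm. Statist. Theory Methods} 22, 603--609.

Berlinet, A. (1993). Hierarchies of higher order kernels. \emph{Probab. Theory Related Fields} 94, 489--504.

Chac\'on, J. E., Monfort, P. and Tenreiro, C. (2014). Fourier methods for smooth distribution function estimation. \emph{Statist. Probab. Lett.} 84, 223--230.

Cooke, R. G. (1937). A monotonic property of Bessel functions. \emph{J. London Math. Soc.} 12, 180--185.

Falk, M. (1983). Relative efficiency and deficiency of kernel type estimators of smooth distribution functions. \emph{Statist. Neerlandica} 37, 73--83.

Gasser, T., M\"uller, H.-G. and Mammitzsch, V. (1985). Kernels for nonparametric curve estimation. \emph{J. Roy. Statist. Soc. B} 47, 238--252.

Granovsky, B. L. and M\"uller, H.-G. (1989). On the optimality of a class of polynomial kernel functions. \emph{Statist. Decisions} 7, 301--312.

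Granovsky, B. L. and M\"uller, H.-G. (1991). Optimizing kernel methods: a unifying variational principle. \emph{Internat. Statist. Rev.} 59, 373--388.

Hansen, B. E. (2005). Exact mean integrated squared error of higher order kernel estimators. \emph{Econometric Theory} 21, 1031--1057.

Hirschman, I. I. (1950). Proof of a conjecture of I. J. Schoenberg. \emph{Proc. Amer. Math. Soc.} 1, 63--65.

Jones, M. C. (1990). The performance of kernel density functions in kernel distribution function estimation. \emph{Statist. Probab. Lett.} 9, 129--132.

Karlin, S. (1968). \emph{Total Positivity}, Vol. I. Stanford University Press.

Khinchine, A. Ya. (1938). On unimodal distributions. \emph{Izv. Nauchno-Issled. Inst. Mat. Mekh. Tomsk. Gos. Univ.} 2, 1--7.

Kwa\'snicki, M. (2020). A new class of bell-shaped functions. \emph{Trans. Amer. Math. Soc.} 373, 2255--2280.

Kwa\'snicki, M. and Simon, T. (2022). Characterisation of the class of bell-shaped functions. \emph{Math. Z.} 301, 2659--2683. arXiv:1910.07752.

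Mammitzsch, V. (1984). On the asymptotically optimal solution within a certain class of kernel type estimators. \emph{Statist. Decisions} 2, 247--255.

M\"uller, H.-G. (1984). Smooth optimum kernel estimators of densities, regression curves and modes. \emph{Ann. Statist.} 12, 766--774.

M\"uller, H.-G. (1987). Weighted local regression and kernel methods for nonparametric curve fitting. \emph{J. Amer. Statist. Assoc.} 82, 231--238.

Okamoto, M. (1960). An inequality for the weighted sum of $\chi^2$ variates. \emph{Bull. Math. Statist.} 9, 69--70.

Oryshchenko, V. (2016). Exact mean integrated squared error and bandwidth selection for kernel distribution function estimators. arXiv:1606.06993.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. \emph{Ann. of Math.} 39, 811--841.

Schucany, W. R. and Sommers, J. P. (1977). Improvement of kernel type density estimators. \emph{J. Amer. Statist. Assoc.} 72, 420--423.

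Sidorenko, A. and Riedel, K. S. (1993). Optimal boundary kernels and weightings for local polynomial regression. arXiv:1803.06044.

Tenreiro, C. (2006). Asymptotic behaviour of multistage plug-in bandwidth selections for kernel distribution function estimators. \emph{J. Nonparametr. Stat.} 18, 101--116.

Wand, M. P. and Schucany, W. R. (1990). Gaussian-based kernels. \emph{Canad. J. Statist.} 18, 197--204.

Watson, G. S. and Leadbetter, M. R. (1963). On the estimation of the probability density, I. \emph{Ann. Math. Statist.} 34, 480--491.

Williamson, R. E. (1956). Multiply monotone functions and their Laplace transforms. \emph{Duke Math. J.} 23, 189--207.

Yamasaki, R. and Tanaka, T. (2023). Optimal kernel for kernel-based modal statistical methods. arXiv:2304.10046.
\par\endgroup

\section*{Appendices}
\appendix
The letters $c$ and $C$ denote positive constants which may change from line to line.

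\section{Proofs for Section \ref{sec:main}}\label{app:A}
Put $\ell=r+s-1$. Let $\Omega_b$ be the characteristic function of the density proportional to $(1-x^2)^b$ on $[-1,1]$, and let $\Omega_\infty(t)=e^{-t^2/2}$. For finite $b$ and $t>0$, $\Omega_b(t)$ is a positive multiple of $t^{-b-1/2}J_{b+1/2}(t)$, where $J$ is the Bessel function. Hence
\begin{equation}\label{eq:Omega}
\Omega_b'(t)=-t\,\Omega_{b+1}(t)/(2b+3),\qquad\Omega_b(t)=O(|t|^{-b-1}).
\end{equation}
Write $\widetilde k(p)=\int|x|^pk(x)\dd x$ and $\Pi(p)=\prod_{i=1}^{r-1}(1-p/(2i))$. An even integrable $k$ is determined by $\widetilde k$ on the imaginary axis, since this is a Fourier transform in $\log|x|$.

\begin{lemma}\label{lem:M}
Let $M=M_{r,s}$ with $0\leq s\leq\infty$, and let $\xi$ have characteristic function $\Omega_\ell$.

(a) $\widetilde M(p)=\Pi(p)\E|\xi|^p$, where $\E|\xi|^p=\prod_{i=0}^\ell(1+p/(2i+1))^{-1}$ if $s<\infty$.

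(b) $\varphi_M(t)=\sum_{i=0}^{r-1}c_it^{2i}\Omega_{\ell+i}(t)$ with all $c_i>0$, and $\varphi_M'(t)=-ct^{2r-1}\Omega_{\ell+r}(t)$.

(c) $1-\varphi_M(t)\geq c\min(1,t^{2r})$.
\end{lemma}

\noindent\textbf{Proof}. (a) Let $s<\infty$. The formula for $\E|\xi|^p$ is a beta integral. On $[-1,1]$, $M$ is an even polynomial of degree at most $2\ell$, so $\widetilde M$ is rational with simple poles among $-1,-3,\ldots,-(2\ell+1)$. The factor $(1-x^2)^s$ makes it $O(p^{-s-1})$ as $p\to\infty$, so its numerator has degree at most $r-1$. The moment conditions identify the numerator as $\Pi$. For $s=\infty$, the heat equation gives $g_{2r}=\sum_{i<r}(-1)^i\partial_u^i\phi_{\sqrt u}/i!$ at $u=1$. The claim follows because $\sum_{i<r}(-1)^i\binom{p/2}i=\Pi(p)$.

(b) Comparing Taylor coefficients in $t$, by (a) and the last identity,
\[
\varphi_M(\sqrt u\,t)=\sum_{i=0}^{r-1}\frac{(-u)^i}{i!}\partial_u^i\Omega_\ell(\sqrt u\,t).
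\]
The derivative of the right side in $u$ telescopes to $(-u)^{r-1}\partial_u^r\Omega_\ell(\sqrt u\,t)/(r-1)!$. Both formulae now follow from \eqref{eq:Omega}, or from $\Omega_\infty'=-t\Omega_\infty$.

(c) By (b), $1-\varphi_M(t)\sim ct^{2r}$ at zero, and it tends to one at infinity. It remains to show that it is positive for $t>0$, which is clear if $s=\infty$. Otherwise it is a positive multiple of $\int_0^tv^{-s-1/2}J_{s+2r-1/2}(v)\dd v$. By Cooke (1937), $\int_0^tJ_\beta(v)\dd v>0$ for all $t>0$ and $\beta>-1$. The weight $v^{-s-1/2}$ is positive and decreasing, so integration by parts completes the proof. \hfill$\blacksquare$

\medskip
By (b) and \eqref{eq:Omega}, $\varphi_M$, $\varphi_M'$ and $\varphi_M''$ are $O(|t|^{-s-1})$ if $s<\infty$. They decay faster than any power if $s=\infty$.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:rep}}. Section \ref{sec:classes} showed that $g_{2r}\in\K_{r,\infty}$. Let $s<\infty$ and $j=2r+2s$. The distribution $M^{(j)}$ is a combination of derivatives of order at most $2r+s-1$ of the point masses at $\pm1$. Hence
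\[
(M*\phi_\varepsilon)^{(j)}(x)=\phi_\varepsilon(x)\left[p_+(x)e^{x/\varepsilon^2}+p_-(x)e^{-x/\varepsilon^2}\right]
\]
with polynomials $p_\pm$ of degree at most $2r+s-1$. By Rolle's theorem this function has at most $4r+2s-1$ zeros. It is even, so it has at most $4r+2s-2=2r-2+j$ sign changes. Thus $M\in\K_{r,2r+2s}$.

For the last inclusion, let $k\in\K_{r,2\ell+1}$, with $s<\infty$ in Steps 1--3.

\emph{Step 1: counting sign changes.} Let $q=k*\phi_\varepsilon$. For $i\leq2\ell$, $q^{(i)}$ tends to zero and is eventually monotone. Hence $x|q^{(i)}(x)|\leq2|q^{(i-1)}(x/2)|$ for $1\leq i\leq2\ell$ and large $x$. By induction $x^iq^{(i)}(x)\to0$ for $i\leq2\ell$, as in Kwa\'snicki and Simon (2022, Lemma 2.2).

On $(0,\infty)$ put $\theta=x\,\mathrm d/\mathrm dx$ and $\mathcal D=\theta(\theta-2)\cdots(\theta-2\ell)$, and define
\[
q_0=\mathcal Dq,\qquad q_{i+1}=(\theta-2i-1)q_i=x^{2i+2}\left(x^{-2i-1}q_i\right)',\quad0\leq i<\ell .
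\]
Then $q_\ell=\theta(\theta-1)\cdots(\theta-2\ell)q=x^{2\ell+1}q^{(2\ell+1)}$, which is not identically zero. The odd function $q^{(2\ell+1)}$ has at most $2(\ell+r-1)+1$ sign changes, so $Z(q_\ell)\leq\ell+r-1$ on $(0,\infty)$.

Since $q$ is even and analytic and $\mathcal D$ annihilates $1,x^2,\ldots,x^{2\ell}$, each $q_i$ is $O(x^{2\ell+2})$ at zero. For $i<\ell$, $q_i$ is a combination of the functions $x^lq^{(l)}$ with $l\leq2\ell$. Thus $x^{-2i-1}q_i$ vanishes at both ends of $(0,\infty)$, and Rolle's theorem gives $Z(q_{i+1})\geq Z(q_i)+1$. Therefore $Z(\mathcal Dq)\leq r-1$ on $(0,\infty)$.

\emph{Step 2: restoring the moment conditions.} For $\eta>0$ and $x>0$ let
\[
T_\eta g(x)=x^{-1}\int_0^\infty g(y)\phi_\eta(\log(x/y))\dd y .
\]
Up to positive factors this is a Gaussian convolution in $\log x$. It commutes with $\theta$ and does not increase $Z$. As $\varepsilon\to0$, $q\to k$ in $L^1$, so $T_\eta\mathcal Dq=\mathcal DT_\eta q\to\mathcal DT_\eta k$ pointwise. Hence $\mathcal DT_\eta k$ has at most $r-1$ sign changes.

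Integration by parts gives $\int_0^\infty x^p\theta g=-(p+1)\int_0^\infty x^pg$. A suitable constant multiple $\rho$ of $\mathcal DT_\eta k$ therefore satisfies
\begin{equation}\label{eq:rho}
\int_0^\infty x^p\rho(x)\dd x=\widetilde k(p)\,e^{\eta^2p^2/2}\prod_{i=0}^\ell\left(1+\frac p{2i+1}\right),\qquad0\leq\operatorname{Re}p\leq2r .
\end{equation}
The integral converges absolutely because the derivatives fall on $\phi_\eta$. In particular, $\rho$ has integral one and is orthogonal to $x^2,\ldots,x^{2r-2}$. As in Section \ref{sec:classes}, it has exactly $r-1$ sign changes $z_1<\cdots<z_{r-1}$. With $N(u)=\prod_{i<r}(1-u/z_i^2)$, the function $N(x^2)\rho(x)$ has one sign and integral one. Multiplication by such a polynomial is a device used by Hirschman (1950) and by Kwa\'snicki and Simon (2022). Let $z_r$ be a random variable with density $N(x^2)\rho(x)$.

\emph{Step 3: the mixing distribution.} Let $L$ be the polynomial of degree at most $r-2$ which interpolates $u^{p/2}$ at $z_1^2,\ldots,z_{r-1}^2$, with $L=0$ if $r=1$. The interpolating polynomial at $z_1^2,\ldots,z_r^2$ takes the value $L(0)+[z_r^p-L(z_r^2)]/N(z_r^2)$ at zero. The expectation of this value is
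\[
L(0)+\int_0^\infty[x^p-L(x^2)]\rho(x)\dd x=\int_0^\infty x^p\rho(x)\dd x .
\]
By Lagrange's formula, with $v_i=z_i^{-2}$, the same value equals
\begin{equation}\label{eq:HG}
\sum_{i=1}^rz_i^p\prod_{l\neq i}\frac{z_l^2}{z_l^2-z_i^2}=\sum_{i=1}^r\frac{v_i^{r-1-p/2}}{\prod_{l\neq i}(v_i-v_l)}=\Pi(p)\E_D\left[\Big(\sum_{i=1}^rD_iv_i\Big)^{-p/2}\right].
\end{equation}
Here $(D_1,\ldots,D_r)$ is uniform on the probability simplex, and the last equality is the Hermite--Genocchi formula for the divided difference of $v^{r-1-p/2}$. Take $D$ independent of $z_r$ and put $\sigma_\eta=(\sum D_iv_i)^{-1/2}$. By \eqref{eq:rho}, \eqref{eq:HG} and Lemma \ref{lem:M}(a),
\[
\E[\sigma_\eta^p]=e^{\eta^2p^2/2}\,\widetilde k(p)/\widetilde M(p)\qquad\text{for imaginary }p\text{ and for }p=2r .
\]
The ratio $\widetilde k/\widetilde M$ is continuous on the imaginary axis. Letting $\eta\to0$, L\'evy's continuity theorem shows that it equals $\E[\sigma^p]$ there, for a random variable $\sigma\in(0,\infty)$ with a uniquely determined law. Hence $k=\E[M_\sigma]$. Moreover, $\log\sigma_\eta$ is distributed as $\log\sigma$ plus an independent $N(0,\eta^2)$ variable. Since $\E[\sigma_\eta^{2r}]$ is finite, so is $\E[\sigma^{2r}]$.

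\emph{Step 4: $s=\infty$.} If $k\in\K_{r,\infty}$, Step 3 applies for every finite $s$. As $s\to\infty$, $\sqrt{2\ell}\,\xi$ converges in law to $N(0,1)$. By Lemma \ref{lem:M}(a), $(2\ell)^{p/2}\widetilde M_{r,s}(p)\to\widetilde g_{2r}(p)\neq0$ for imaginary $p$. A second application of L\'evy's theorem gives $k=\E[(g_{2r})_\sigma]$ for some $\sigma>0$. By Step 3, $g_{2r}$ is a mixture of $M_{r,0}$ with some scale $\sigma'$. Then $k$ is a mixture of $M_{r,0}$ with scale $\sigma\sigma'$, the factors being independent. The uniqueness in Step 3 gives $\E[(\sigma\sigma')^{2r}]<\infty$, and so $\E[\sigma^{2r}]<\infty$. \hfill$\blacksquare$

\medskip
The weights of a kernel of order $2r$ formed from $\phi_{z_1},\ldots,\phi_{z_r}$ are the Lagrange weights on the left of \eqref{eq:HG}. This proves the remark after Theorem \ref{thm:rep}.

For $\nu\leq s$ define
\[
V(\sigma,\tau)=\frac1{2\pi}\int t^{2\nu-2}\left[\varphi_M(\sigma t)\varphi_M(\tau t)-\I\{\nu=0\}\right]\dd t,\qquad v(\sigma)=V(\sigma,1).
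\]
Then $V(\sigma,\tau)=\tau^{1-2\nu}v(\sigma/\tau)$ and $v(1)=Q_\nu(M)$.

\begin{lemma}\label{lem:V}
Let $\nu\leq s$.

(a) $v$ extends continuously to $[0,\infty)$. If $k=\E[M_\sigma]\in\M_{r,s}$ and $Q_\nu(k)<\infty$, then
\[
\frac1{2\pi}\int t^{2\nu-2}\left[\varphi_k\varphi_M-\I\{\nu=0\}\right]\dd t=\E[v(\sigma)].
\]

(b) As a function of $\sigma^{2r}\in(0,\infty)$, $v$ is twice continuously differentiable and convex. If $\nu<s$, its second derivative is positive.
\end{lemma}

\noindent\textbf{Proof}. (a) If $\nu=0$, the integrand defining $v$ is bounded by $C\min(t^{-2},1+\sigma^2)$. The integral of this bound is $O(1+\sigma)$, so dominated convergence and Fubini's theorem apply. They also apply if $\nu\geq1$ and $s=\infty$.

Let $\nu\geq1$ and $s<\infty$. Split the fixed factor $M$ into a smooth function with compact support, to which the same argument applies, and a remainder which vanishes on $[-1/2,1/2]$. For the remainder and $\sigma\geq1/4$, the integral of the absolute value is bounded in $\sigma$ by the Cauchy--Schwarz inequality. For $\sigma<1/4$, the pairings of the remainder with $M_\sigma$ and with $\E[M_\sigma;\sigma<1/4]$ both vanish, by Plancherel's theorem and disjointness of supports.

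(b) The integrands of $v'$ and $v''$ are $O(|t|^{2\nu-2s-2})$ at infinity, locally uniformly in $\sigma$, so one may differentiate twice under the integral. By Lemma \ref{lem:M}(b) and \eqref{eq:Omega},
\[
\frac{\mathrm d}{\mathrm d\sigma}\,\frac{\mathrm dv}{\mathrm d(\sigma^{2r})}
=c\,\sigma\int t^{2\nu+2r}\Omega_{\ell+r+1}(\sigma t)\varphi_M(t)\dd t
=c\,\sigma\sum_{i=0}^{r-1}c_i\int t^{d_i-1}\Omega_{\ell+r+1}(\sigma t)\Omega_{\ell+i}(t)\dd t,
\]
where $d_i=2(\nu+r+i)+1$. Each integral converges absolutely, and is positive if $s=\infty$.

Let $s<\infty$ and $d=d_i$. If $d\leq2b+3$, then $\Omega_b(|t|)$, $t\in\mathbb R^d$, is the characteristic function of the vector $Y_b$ formed by $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^{2b+3}$. If $d<2b+3$, this vector has a positive density in the open unit ball. Now $d\leq2(\ell+i)+3$ is equivalent to $\nu\leq s$. In polar coordinates, Fourier inversion shows that the $i^{th}$ integral is a positive multiple of the density of $\sigma Y_{\ell+r+1}+Y_{\ell+i}$ at the origin, the summands being independent. It is therefore nonnegative, and it is positive if $\nu<s$. \hfill$\blacksquare$

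\medskip
Theorem \ref{thm:asy} is proved next, because it is used for Theorem \ref{thm:exact}.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:asy}}. Here $k=\E[M_\sigma]$ with $\E[\sigma^{2r}]=1$, and one may assume that $Q_\nu(k)<\infty$. By Lemma \ref{lem:V}(a),
\[
Q_\nu(k)=2\E[v(\sigma)]-v(1)+\frac1{2\pi}\int t^{2\nu-2}(\varphi_k-\varphi_M)^2\dd t .
\]
Lemma \ref{lem:V}(b) and Jensen's inequality give $\E[v(\sigma)]\geq v(1)$, which is \eqref{eq:Qineq}. Optimality in the two classes follows from Theorem \ref{thm:rep}.

If $s=\infty$, Lemma \ref{lem:M}(b) shows that $0<\varphi_M\leq1$ and that the derivative of $\varphi_M(\sigma t)$ with respect to $\sigma^{2r}$ is $-ct^{2r}e^{-\sigma^2t^2/2}$. This is nondecreasing in $\sigma$, so Jensen's inequality gives \eqref{eq:pointwise}. \hfill$\blacksquare$

\medskip
Since $0<\varphi_{g_{2r}}\leq1$, $\psi(g_{2r})>0$. Theorems \ref{thm:rep} and \ref{thm:asy}, with $k$ a rescaling of $g_{2r}$, then give $\psi(M_{r,s})>0$ for all $s$.

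\medskip
\noindent\textbf{Proof of Theorem \ref{thm:exact}}. Put $\delta=n^{-1/(4r+2\nu-1)}$, $\lambda=1-\varphi_M$ and $H_n=B_n+V_n$, where
\begin{align*}
B_n(\sigma,\tau)&=\frac{\delta^{-4r}}{2\pi}\int t^{2\nu-2}a(t)\lambda(\sigma\delta t)\lambda(\tau\delta t)\dd t,\\
V_n(\sigma,\tau)&=\frac1{2\pi}\int t^{2\nu-2}[1-a(t/\delta)]\left[\varphi_M(\sigma t)\varphi_M(\tau t)-\I\{\nu=0\}\right]\dd t .
\end{align*}
By \eqref{eq:mise}, $\MISE_\nu(M_{\tau\delta})=\I\{\nu=0\}V_F/n+\delta^{4r}H_n(\tau,\tau)$.

Any competitor can be written as $k_h=\E[M_{\sigma\delta}]$. If its MISE is finite, then $Q_\nu(k)<\infty$, and expanding \eqref{eq:mise} about $M_{\tau\delta}$ gives
\begin{multline}\label{eq:expand}
\MISE_\nu(k_h)-\MISE_\nu(M_{\tau\delta})=2\delta^{4r}\E\left[H_n(\sigma,\tau)-H_n(\tau,\tau)\right]\\
+\frac1{2\pi}\int t^{2\nu-2}\left[a(t)+\frac{1-a(t)}n\right]\left[\varphi_k(ht)-\varphi_M(\tau\delta t)\right]^2\dd t .
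\end{multline}
The expectation is taken outside the integral by Lemma \ref{lem:V}(a) for the part $V$ of $H_n$, and by absolute convergence for the parts containing $a$. It therefore suffices to find $\tau_n$ such that, for large $n$,
\begin{equation}\label{eq:key}
H_n(\sigma,\tau_n)\geq H_n(\tau_n,\tau_n)\qquad\text{for all }\sigma>0 .
\end{equation}

\emph{The limit.} Let $H(\sigma,\tau)=\gamma\sigma^{2r}\tau^{2r}+V(\sigma,\tau)$, where $\gamma=m(M)^2R(F^{(2r+\nu)})/(2r)!^2>0$. By Lemma \ref{lem:M}(b), $t^{i-2r}\lambda^{(i)}(t)$ is bounded and has a limit at zero for $i=0,1,2$. Also $a(t/\delta)\to0$ for $t\neq0$. By \eqref{eq:A} and dominated convergence, $H_n$ and its first two derivatives in $\sigma$ converge to those of $H$, uniformly on compact subsets of $(0,\infty)^2$.

The convergence of $H_n$ itself is uniform for $\sigma\in(0,A]$ and $\tau$ in a compact set, for any $A$. For $B_n$ this follows from the same domination. For $V_n$, the difference $|V_n-V|$ is $O(\delta^{2\nu-1})$ if $\nu\geq1$, and is at most $C\int a(t/\delta)\min(t^{-2},1)\dd t\to0$ if $\nu=0$.

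The function $H(\tau,\tau)=\gamma\tau^{4r}+Q_\nu(M)\tau^{1-2\nu}$ has a unique minimiser $\tau_*>0$; for $\nu=0$ this uses $\psi(M)>0$. Let $\tau_n$ minimise $H_n(\tau,\tau)$ over $[\tau_*/2,2\tau_*]$. Then $\tau_n\to\tau_*$. By symmetry, $\partial_\sigma H(\tau_*,\tau_*)=0$, and $\partial_\sigma H_n(\tau_n,\tau_n)=0$ for large $n$.

\emph{Large $\sigma$.} Let $\sigma\geq1$ and $y=\min(\sigma,1/\delta)$. Choose $t_0$ so that $a\geq1/2$ on $[-t_0,t_0]$. By Lemma \ref{lem:M}(c) the integrand of $B_n$ is nonnegative, and the interval $[t_0/2,t_0]$ alone gives $B_n(\sigma,\tau_n)\geq cy^{2r}$. If $\nu\geq1$, then $|V_n(\sigma,\tau_n)|\leq C$ by the Cauchy--Schwarz inequality. If $\nu=0$, then $|V_n(\sigma,\tau_n)|$ is at most $C\int\min(t^{-2},\sigma^2)\dd t\leq C\sigma$, and also at most $C\int t^{-2}[1-a(t/\delta)]\dd t\leq C/\delta$. In either case $H_n(\sigma,\tau_n)\geq cy^{2r}-Cy$. Since $H_n(\tau_n,\tau_n)$ is bounded, there is a fixed $A>2\tau_*$ such that \eqref{eq:key} holds for all $\sigma\geq A$ once $\delta\leq1/A$.

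\emph{Bounded $\sigma$.} By Lemma \ref{lem:V}(b) and $\nu<s$, $H(\cdot,\tau_*)$ has a positive second derivative in $\sigma^{2r}$, and it is stationary at $\tau_*$. For large $n$, $H_n(\cdot,\tau_n)$ is therefore convex in $\sigma^{2r}$ on $[\tau_*/2,2\tau_*]$ and stationary at $\tau_n$, which gives \eqref{eq:key} on that interval. On the rest of $(0,A]$, $H(\sigma,\tau_*)\geq H(\tau_*,\tau_*)+c$. As $v$ is continuous on $[0,\infty)$, $H_n(\cdot,\tau_n)\to H(\cdot,\tau_*)$ uniformly on $(0,A]$. Hence \eqref{eq:key} holds there too, and the first assertion follows with $h_n=\tau_n\delta$.

\emph{The normal case.} By invariance, take $a(t)=e^{-t^2}$. Fix $n\geq1$, and let $h_n>0$ minimise $\MISE_0(\phi_h)$; such a bandwidth exists by Tenreiro (2006, Theorem 1). Put
\[
\Delta(t)=\left[a(t)+\frac{1-a(t)}n\right]e^{-h_n^2t^2/2}-a(t),\qquad U(\sigma)=\int t^{-2}e^{-\sigma^2t^2/2}\Delta(t)\dd t .
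\]
For a competitor $\E[\phi_\sigma]$, the first term on the right of \eqref{eq:expand} is $\pi^{-1}\E[U(\sigma)-U(h_n)]$, and $U'(h_n)=0$. The function $\Delta$ has the sign of $\log[(e^{t^2}+n-1)/n]-h_n^2t^2/2$, which is convex in $t^2$ and vanishes at zero. Since $U'(h_n)=0$, $\Delta$ either vanishes identically or takes both signs. In both cases there is a finite $t_1$ with $(t^2-t_1^2)\Delta(t)\geq0$ for all $t$. Using $U'(h_n)=0$ again,
\[
U'(\sigma)=-\sigma\int\left[e^{-(\sigma^2-h_n^2)t^2/2}-e^{-(\sigma^2-h_n^2)t_1^2/2}\right]e^{-h_n^2t^2/2}\Delta(t)\dd t .
\]
This is nonpositive for $\sigma<h_n$ and nonnegative for $\sigma>h_n$. Thus $U(\sigma)\geq U(h_n)$ for all $\sigma$. \hfill$\blacksquare$

\section{Proofs for Section \ref{sec:leg}}\label{app:B}
In this appendix integrals in $x$ are over $(0,\infty)$, and $\|\cdot\|$ is the norm of $L^2(0,\infty)$. For $0\leq z_1\leq\cdots\leq z_{r-1}$ put $P_z(x)=\prod_i(z_i^2-x^2)$. Let $\Sc$ be the set of $S\in L^2$ such that $x^{2r-1}S$ is integrable,
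\[
\int x^{2i-1}S=0\quad(1\leq i<r),\qquad\text{and}\qquad P_zS\geq0\ \text{ a.e., for some }z .
\]
For $S\in\Sc$ define
\[
\psi(S)=2\int(S-S^2),\qquad m(S)=4r(-1)^{r-1}\int x^{2r-1}S=4r\int xP_zS .
\]
The moment conditions force a nonzero $S$ to change sign at least $r-1$ times. It therefore vanishes identically on none of the $r$ intervals determined by $z$.

If $k\in\K_{r,0}$, then $S=1-K$ starts at $1/2$, tends to zero, and has at most $r-1$ sign changes by Rolle's theorem. Since $\int x^{2i-1}S=\mu_{2i}(k)/(4i)$, it belongs to $\Sc$, with $\psi(S)=\psi(k)$ and $m(S)=m(k)$.

\begin{lemma}\label{lem:comp}
Let $w$ be continuous, with $w(0)=1$ and $c\leq(1+x^2)^rw(x)\leq C$. Let $S_n\in\Sc$, let $\delta_n\in[0,1]$ tend to zero, and suppose, with $0^0=1$, that
\begin{equation}\label{eq:mom}
\left|\int x^{2i-1}w(\delta_nx)S_n(x)\dd x\right|\leq\beta_n\delta_n^{2r-2i},\qquad1\leq i\leq r .
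\end{equation}
Then, for all $A\geq1$,
\begin{equation}\label{eq:tail}
\int_A^\infty(1+\delta_n^2x^2)^{-2r}|S_n(x)|\dd x\leq C\left(\beta_n+\|S_n\|\right)A^{-1/2}.
\end{equation}
If $\beta_n+\|S_n\|$ is bounded, a subsequence converges weakly in $L^2$ to some $S\in\Sc$ with $m(S)\leq4r\liminf\beta_n$.
\end{lemma}

\noindent\textbf{Proof}. Let $z_{n,i}$ be the points associated with $S_n$, and put $p_{n,i}(x)=|z_{n,i}^2-x^2|/(1+\delta_n^2z_{n,i}^2)$. Expanding $P_z$ and using \eqref{eq:mom},
\begin{equation}\label{eq:weighted}
\int x\,w(\delta_nx)\prod_ip_{n,i}(x)\,|S_n(x)|\dd x\leq\beta_n .
\end{equation}
Let $x\geq A$ and $|x-z_{n,i}|\geq1/A$. If $z_{n,i}\leq2x$, then $p_{n,i}(x)\geq1/[4(1+\delta_n^2x^2)]$. If $z_{n,i}>2x$, then $p_{n,i}(x)\geq3/5$. Outside a set of measure at most $2r/A$, the integral in \eqref{eq:tail} is thus at most $C\beta_n/A$. On that set it is at most $\|S_n\|(2r/A)^{1/2}$. This proves \eqref{eq:tail}.

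Pass to a subsequence along which $\beta_n\to\liminf\beta_n$, $S_n\to S$ weakly, and $z_{n,i}\to z_i\in[0,\infty]$. If some $z_i$ is infinite, then $p_{n,i}\to\infty$ locally uniformly. By \eqref{eq:weighted}, $S_n\to0$ in $L^1$ on compact subsets of $(0,\infty)$ which avoid the finite $z_i$, so $S=0$.

Otherwise $P_zS\geq0$. Restricting \eqref{eq:weighted} to bounded intervals and passing to the limit gives $\int xP_zS\leq\lim\beta_n$, so $x^{2r-1}S$ is integrable. For $i<r$ and large $A$, \eqref{eq:weighted} bounds the contribution of $x>A$ to the integral in \eqref{eq:mom} by $C/A^2$. Hence $\int x^{2i-1}S$ is the limit of that integral, which is zero. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:leg}}. Let $\mathcal J(S)=\psi(S)-m(S)$ on $\Sc$. Apply Lemma \ref{lem:comp} with $\delta_n=0$ and $\beta_n=m(S_n)/(4r)$. Taking $A$ large in \eqref{eq:tail} gives
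\[
\mathcal J(S)\leq C\|S\|-2\|S\|^2-m(S)/2 .
\]
A maximising sequence thus has bounded $\|S_n\|$ and $m(S_n)$. Along the subsequence of Lemma \ref{lem:comp}, $\int S_n\to\int S$ by \eqref{eq:tail}, while the norm and $m$ are lower semicontinuous. So the limit $S$ is a maximiser. Every maximiser is nonzero, because $\mathcal J$ is positive at $(g_{2r})_h$ for small $h$.

Let $S$ be any maximiser and $E=\{S\neq0\}$. If $u$ is bounded and $\int x^{2i-1}Su=0$ for $1\leq i<r$, then $S(1+\varepsilon u)\in\Sc$ for small $|\varepsilon|$. The derivative of $\mathcal J$ vanishes in all these directions. Hence $S=P$ a.e. on $E$, where
\[
P(x)=\tfrac12+\sum_{i=1}^rb_ix^{2i-1},\qquad b_r=(-1)^rr .
\]
By the moment conditions, $\mathcal J(T)=\int(4PT-2T^2)$ for every $T\in\Sc$.

The polynomial $P$ takes the signs $+,-,\ldots,(-1)^{r-1}$ on the successive parts of $E$, and has sign $(-1)^r$ at infinity. By Descartes' rule it has at most $r$ positive roots. It therefore has exactly $r$ simple positive roots $x_1<\cdots<x_r$, and $E\subset(0,x_r)$ up to a null set.

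Suppose that $G=(0,x_r)\setminus E$ has positive measure. The functions $x^{2i-1}S$ are linearly independent, so there is a bounded $u$ with $\int x^{2i-1}(Su+P\I_G)=0$ for $1\leq i<r$. For small $\varepsilon>0$, $S+\varepsilon(Su+P\I_G)$ belongs to $\Sc$, with $z=(x_1,\ldots,x_{r-1})$. The derivative of $\mathcal J$ in this direction is $4\int_GP^2>0$, a contradiction.

Thus $S=P\I_{(0,x_r)}$. This is $1-K$ for a kernel of order $2r$ which is an even polynomial of degree $2r-2$ on $[-x_r,x_r]$, that is, for a rescaling of $M_{r,0}$. For any nonzero $T\in\Sc$ with $\psi(T)>0$,
\[
\max_{h>0}\mathcal J(T(\cdot/h))=\max_{h>0}\left[h\psi(T)-h^{2r}m(T)\right]
\]
is a strictly increasing function of $\psi(T)/m(T)^{1/(2r)}$. Therefore
\begin{equation}\label{eq:Sineq}
\psi(T)\leq\alpha(M_{r,0})\,m(T)^{1/(2r)}\qquad\text{for all }T\in\Sc,
\end{equation}
and equality for nonzero $T$ holds only at rescalings of $S$.

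At the maximiser, $\mathcal J(S)=2\|S\|^2=2\int S-\psi(S)$. Stationarity under rescaling gives $\mathcal J(S)=\psi(S)[1-1/(2r)]$. Hence $\psi(M_{r,0})=2r\widetilde M_{r,0}(1)/(4r-1)$, and \eqref{eq:const} follows from Lemma \ref{lem:M}(a) with $p=1$ and $p=2r$. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:unif}}. Put $\delta=n^{-1/(4r-1)}$ and $R_0=R(F^{(2r)})/(2r)!^2$. The right side of the assertion is $\delta^{4r}G_*$, where
\[
G_*=\max_{\tau>0}\left[\alpha(M_{r,s(j)})\tau-R_0\tau^{4r}\right].
\]
By \eqref{eq:amise}, this reduction is attained asymptotically by $M_{r,s(j)}\in\K_{r,j}$. If $s(j)\geq1$, Theorem \ref{thm:exact} and the convergence $H_n(\tau_n,\tau_n)\to H(\tau_*,\tau_*)=-G_*$ complete the proof.

Let $s(j)=0$. Take any $k_n\in\K_{r,0}$, and put $G_n=\delta^{-4r}[V_F/n-\MISE_0((k_n)_\delta)]$. As the class is invariant under rescaling, it suffices to show that $\limsup G_n\leq G_*$. Passing to a subsequence, assume that $G_n\geq0$ and that $G_n$ tends to its upper limit.

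Let $S_n=1-K_n$ and $\lambda_n=1-\varphi_{k_n}$. The odd extension of $S_n$ has Fourier transform $i\lambda_n(t)/t$. By \eqref{eq:mise},
\begin{equation}\label{eq:Gn}
G_n=L_n-2\|S_n\|^2-(1-1/n)b_n^2,
\end{equation}
where
\[
L_n=\frac1\pi\int\frac{\lambda_n(t)[1-a(t/\delta)]}{t^2}\dd t,\qquad b_n^2=\frac{\delta^{-4r}}{2\pi}\int\frac{\lambda_n(\delta t)^2a(t)}{t^2}\dd t .
\]

\emph{Compactness.} Choose $t_0$ so that $a\geq1/2$ on $[-t_0,t_0]$. Let $w(x)=c\int_{-1}^1\sinc^{2r}(t_0(x-y)/(2r))\dd y$, where $\sinc x=\sin(x)/x$ and $c$ makes $w(0)=1$. This function meets the conditions of Lemma \ref{lem:comp}. For $1\leq i\leq r$, $x^{2i-1}w(x)$ is odd and square integrable, and its Fourier transform vanishes outside $[-t_0,t_0]$. By Plancherel's theorem,
\[
\left|\int x^{2i-1}w(\delta x)S_n(x)\dd x\right|\leq C\delta^{1/2-2i}\left(\int_{|t|\leq t_0\delta}\frac{\lambda_n(t)^2}{t^2}\dd t\right)^{1/2}\leq Cb_n\delta^{2r-2i}.
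\]
So \eqref{eq:mom} holds with $\beta_n=Cb_n$.

Let $\kappa$ be an even Schwartz function such that $\varphi_\kappa=1$ near zero and $\varphi_\kappa=0$ outside $[-t_0,t_0]$. Put $\Theta(x)=2\int_x^\infty\kappa$, so that $\Theta(0)=1$ and $\Theta$ decays faster than any power. Since $F$ has a finite mean, $1-a(t)=O(|t|)$, and so $\int_{\{a>0\}}t^{-2}(\varphi_\kappa-a)^2a^{-1}\dd t<\infty$. Write $1-a=(1-\varphi_\kappa)+(\varphi_\kappa-a)$ in $L_n$. Plancherel's theorem for the first part and the Cauchy--Schwarz inequality for the second give
\[
L_n=2\int S_n(x)\Theta(\delta x)\dd x+O(\delta^{2r-1}b_n).
\]
By \eqref{eq:tail}, $L_n\leq C(b_n+\|S_n\|)$. Since $G_n\geq0$, \eqref{eq:Gn} shows that $b_n+\|S_n\|$ is bounded. Along a further subsequence, $S_n\to S\in\Sc$ weakly, and $L_n\to2\int S$ by \eqref{eq:tail}. Hence
\begin{equation}\label{eq:limsup}
\lim G_n\leq\psi(S)-\liminf b_n^2 .
\end{equation}
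If $S=0$ the proof is complete, so assume $S\neq0$.

\emph{The bias.} Let $y_n$ be the last sign change of $k_n$, with $y_n=0$ if $r=1$. This sequence is bounded. Indeed, $S_n$ has at most $r-1$ intervals of monotonicity on $(0,y_n)$, so for any constant $\epsilon$, $S_n-\epsilon$ has at most $r-1$ sign changes there. If $y_n\to\infty$ along a subsequence, the same bound would hold for $S-\epsilon$ on $(0,\infty)$. But $S\in L^2$ has $r-1$ sign changes, so $S-\epsilon$ has at least $r$ when $\epsilon$ is small and has sign $(-1)^{r-1}$.

The function $\omega(y)=(-1)^r[\cos y-\sum_{i<r}(-1)^iy^{2i}/(2i)!]$ is nonnegative, and $\omega(y)\sim y^{2r}/(2r)!$ at zero. The moment conditions give $\lambda_n(t)=2(-1)^{r-1}\int\omega(tx)k_n(x)\dd x$. Let $\chi$ be smooth with compact support, $0\leq\chi\leq1$, and $\chi=1$ on $[0,1]$. Since $(-1)^{r-1}k_n\geq0$ beyond $y_n$, for $A>\sup y_n$,
\[
\lambda_n(\delta t)\geq2(-1)^{r-1}\int\omega(\delta tx)\chi(x/A)k_n(x)\dd x
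=2(-1)^{r-1}\int\frac{\mathrm d}{\mathrm dx}\left[\omega(\delta tx)\chi(x/A)\right]S_n(x)\dd x .
\]
Divide by $\delta^{2r}$, and let $n\to\infty$ and then $A\to\infty$. This gives
\[
\liminf\delta^{-2r}\lambda_n(\delta t)\geq m(S)t^{2r}/(2r)!\qquad\text{for every }t .
\]
By Fatou's lemma, $\liminf b_n^2\geq R_0m(S)^2$. Finally, \eqref{eq:limsup} and \eqref{eq:Sineq}, with $\tau=m(S)^{1/(2r)}$, give
\[
\lim G_n\leq\alpha(M_{r,0})\tau-R_0\tau^{4r}\leq G_* .\tag*{$\blacksquare$}
\]

\end{document}
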